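# A Short Proof of the Kendall's Tau Guarantee for Trajectory Seriation

Claude

*Autonomous unpublished manuscript*

## Abstract

STAGE orders noisy samples from a curve by estimating tangents with local PCA, aligning their signs spectrally, and fitting a scalar coordinate by least squares. We give a short proof of the finite-sample Kendall's $\tau$ bound obtained by its authors. Probability is used once, to count latent parameters in intervals. The rest is deterministic and relies on two observations: the PCA line fits a neighborhood at least as well as the true tangent line, and a projected length is wrong only to second order in the angle between the two lines. Population covariances, matrix concentration, eigenvector perturbation theory and nearest-point projections are not needed. The argument also sharpens the bound: the exponent $2/3$ becomes $1$, and the explicit dependence on the ambient dimension disappears.

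## 1 Problem Formulation

Let $\gamma:[0,\ell]\to\mathbb R^d$ be an injective $C^2$ curve with image $\mathcal M$. We observe $n\ge2$ points

$$x_i=\gamma(\theta_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The latent parameters $\theta_i$ are i.i.d. with a density $f$ satisfying $0<f_{\min}\le f\le f_{\max}$ on $[0,\ell]$. The noise vectors are i.i.d., centered, of variance $\sigma^2$, and independent of the parameters.

Seriation asks for scores $y\in\mathbb R^n$ that are ordered like $\theta=(\theta_i)$. Agreement is measured by Kendall's coefficient

$$\tau(y,\theta)=\binom n2^{-1}\sum_{i<j}\operatorname{sign}\big((y_i-y_j)(\theta_i-\theta_j)\big),$$

which does not change when either vector is centered. The data do not determine the direction of the curve, so an order and its reverse count as the same answer. We make this explicit by writing the loss as $1-|\tau(y,\theta)|$.

## 2 Overview of Related Work and Our Argument

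### 2.1 The Original Analysis

The algorithm and its guarantee come from *Trajectory Seriation via Spectral Tangent Alignment and Global Embedding*, cited below as STAGE (2026). We know of no other proof of the guarantee. The recent seriation bounds of Wu et al. (2026) concern a different estimator, on closed curves.

The original proof projects each observation onto $\mathcal M$ and bounds the two largest eigenvalues of a local population covariance. It passes to the sample through covariance concentration and the Davis–Kahan theorem. It then compares three versions of each edge increment, solves the embedding problem with a Laplacian pseudoinverse, and reaches Kendall's $\tau$ through a truncation argument and McDiarmid's inequality. This takes nine lemmas and a proposition.

We follow the same four stages of the algorithm. We also keep the Perron–Frobenius argument for the signs (Lemma 7 there), which is reproduced in Step 2 of Appendix A.

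### 2.2 Local PCA and Ranking

Local PCA under bounded noise has been analyzed by Arias-Castro et al. (2017), Aamari & Levrard (2018) and Lim et al. (2021). The bounds of Aamari and Levrard are already independent of the ambient dimension. Spectral orientation of tangents goes back to Singer & Wu (2011).

Our tools are classical. We use Pearson's (1901) description of PCA as a best-fitting line, together with the standard device of comparing a minimizer with the truth. The view of least-squares ranking as an orthogonal projection is taken from Jiang et al. (2011). Our count of misordered pairs is in the spirit of the inequality of Diaconis & Graham (1977) between inversions and total displacement.

### 2.3 Our Approach: Working Directly with the Sample

Three changes shorten the proof.

1. **One expansion.** Each neighborhood lies within a distance $\eta$ of a line parallel to the true tangent. This single fact controls both the PCA step and the edge increments.

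2. **Only the squared angle matters.** Comparing the residuals of two lines shows that the PCA direction is off by an angle $\alpha$ with $\sin^2\alpha\lesssim\eta^2/(f_{\min}r^3)$. As a bound on $\alpha$, this is cruder than the original one. It suffices because projection multiplies lengths by $\cos\alpha$, and $1-\cos\alpha\le\sin^2\alpha$.

3. **One random event.** A uniform bound on interval counts shows that all neighborhoods are spread out. The same bound limits the number of points that an inaccurate score can overtake.

## 3 The STAGE Algorithm

Fix $r>0$ and write $i\sim j$ when $\|x_i-x_j\|\le r$, so that in particular $i\sim i$. Let $A_{ij}=1\{i\sim j\}$, $d_i=\sum_jA_{ij}$ and $L=\operatorname{diag}(d_i)-A$.

**Local tangent estimation.** Let $\widehat v_i$ be a leading unit eigenvector of the empirical covariance matrix of the points $x_j$ with $j\sim i$.

**Orientation alignment.** Let $\widehat u$ be a leading eigenvector of the matrix $\widehat Q_{ij}=A_{ij}\langle\widehat v_i,\widehat v_j\rangle$, and put $\widehat s_i=\operatorname{sign}(\widehat u_i)$.

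**Global embedding.** With $\widehat W_{ij}=\frac12\langle\widehat s_i\widehat v_i+\widehat s_j\widehat v_j,\,x_j-x_i\rangle$, compute

$$\widehat y=\underset{\langle\mathbf 1,y\rangle=0}{\operatorname{argmin}}\ \sum_{i,j:\,i\sim j}\big(y_j-y_i-\widehat W_{ij}\big)^2. \tag{1}$$

**Final ordering.** Sort the entries of $\widehat y$.

Let $\lambda_2$ be the algebraic connectivity, that is, the second smallest eigenvalue of $L$. The algorithm presupposes a connected graph, and the bounds below are read as infinite when $\lambda_2=0$. Put $\bar d=\frac1n\sum_id_i$ and $d_{\mathrm{avg},2}=(\frac1n\sum_id_i^2)^{1/2}$. Since $(n-1)\lambda_2\le\operatorname{tr}L=n\bar d-n\le(n-1)\bar d$, we have

$$\lambda_2\le\bar d\le d_{\mathrm{avg},2}. \tag{2}$$

## 4 Theoretical Analysis

Throughout, $\lesssim$ hides a numerical constant and $a\wedge b=\min(a,b)$. The following assumptions are those of STAGE (2026).

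**Assumption 1.** *$\|\gamma'\|=1$ and $\|\gamma''\|\le\kappa$.*

**Assumption 2.** *Almost surely, $\|\varepsilon_i\|\le\rho$.*

**Assumption 3.** *For some $\delta\in(0,1)$ and a large enough numerical constant $C_1$, we have $\rho+2\sqrt d\,\sigma\le(1-\delta)r$, $\ \sqrt d\,\sigma\le\delta r\le1/\kappa$, and*

$$f_{\min}(\delta r)^3\ge C_1G_n,\qquad G_n:=\sigma^2+\rho^2+\kappa^2(r^4+\rho^4)+\sqrt{d/n}.$$

**Assumption 4.** *If $\|\gamma(s)-\gamma(t)\|\le2\rho+r$, then $\kappa|s-t|\le\pi/2$.*

Assumption 2 is given in the form used by the original proof. It is equivalent to the original wording, $\operatorname{dist}(x_i,\mathcal M)\le\rho$ almost surely. Indeed, for $e$ in the support of the noise, that wording gives $\mathcal M+e\subset\mathcal M+B(0,\rho)$. Maximizing $\langle e,\cdot\rangle$ over both sets yields $\|e\|\le\rho$.

Define

$$h:=2\rho+r,\qquad \eta:=2\rho+13\kappa h^2.$$

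**Theorem 1** (Main result). *Suppose that Assumptions 1, 2 and 4 hold, and that*

$$f_{\min}r^3\ \ge\ 10^5\max\Big\{\eta^2,\ \frac{(r\wedge\ell)^2}{\sqrt n}\Big\}. \tag{3}$$

*Then, with probability at least $0.99$,*

$$1-|\tau(\widehat y,\theta)|\ \lesssim\ f_{\max}\sqrt{\frac{\bar d}{\lambda_2}}\,\Big(\eta+\frac{\eta^2}{f_{\min}r^2}\Big)+n^{-1/2}. \tag{4}$$

The proof is in Appendix A.

To recover the original statement we need a unit of length, because $G_n$ adds the pure number $\sqrt{d/n}$ to squared lengths. The original model is posed on $[0,1]$, so that $\ell=1$. Other scales are treated in Remark 1.

**Corollary 1** (Theorem 1 of STAGE, 2026). *Let $\ell=1$, or more generally $r\wedge\ell\le1$. Under Assumptions 1–4, with probability at least $0.99$,*

$$1-|\tau(\widehat y,\theta)|\lesssim f_{\max}^{2/3}\Big(\frac{d_{\mathrm{avg},2}}{\lambda_2}\Big)^{2/3}\Big(K_\kappa(2\rho+r)+\frac{G_n\,r}{f_{\min}(\delta r)^3}+\rho\Big)^{2/3}+n^{-1/2}, \tag{5}$$

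*where $K_\kappa(t)=\kappa t^2(1+\kappa t/4)$.*

*Proof.* We have $\eta^2\lesssim G_n$ and $n^{-1/2}\le G_n$, so Assumption 3 implies (3). Write the right side of (5) as $B^{2/3}+n^{-1/2}$. By the definitions and (2),

$$\eta\lesssim\rho+K_\kappa(h),\qquad \frac{\eta^2}{f_{\min}r^2}\lesssim\frac{G_n\,r}{f_{\min}(\delta r)^3},\qquad \sqrt{\frac{\bar d}{\lambda_2}}\le\frac{d_{\mathrm{avg},2}}{\lambda_2}.$$

Thus (4) gives $1-|\tau|\lesssim B+n^{-1/2}$. Since $1-|\tau|\le1$, we may replace $B$ by $B\wedge1\le B^{2/3}$. $\square$

The further hypothesis $\kappa(2\rho+r)\ll1$ of the original theorem is not needed.

**Remark 1** (Other scales). STAGE (2026) also discusses curves of any constant length, with $r$ constant. If $r\wedge\ell>1$, the proof above gives (5) once $C_1$ is multiplied by $(r\wedge\ell)^2$. The original proof absorbs this same factor in its Lemma 2.

Alternatively, one may keep $C_1$ numerical and let the constant in (5) depend on $f_{\min}r$, as the step "$d_i\gtrsim n$" of the original proof does. In that case only the second condition in (3) can fail. If it does, then $n^{-1/2}>10^{-5}f_{\min}r$, and (5) holds trivially with the constant $10^5/(f_{\min}r)$.

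### 4.1 Interpretation of the Result

The length $\eta$ measures how far a neighborhood is from being straight and noiseless. The second term in the parentheses of (4) is the cost of estimating the tangents.

Suppose that $r$, $f_{\min}$, $f_{\max}$ and $d_{\mathrm{avg},2}/\lambda_2$ are of constant order. Then (4) is of order $\rho+\kappa+n^{-1/2}$, whereas (5) is of order $(\rho+\kappa)^{2/3}+(d/n)^{1/3}$.

## 5 Discussion and Limitations

**Noise.** The proof of Theorem 1 uses nothing about the noise except $\|\varepsilon_i\|\le\rho$, so the noise may even be chosen adversarially. For the same reason, the bound gains nothing from cancellation between independent errors. The dimension can still enter through $\rho$.

**Constants and scale.** We have not optimized the constants. The sample-size condition in (3) is adequate for Corollary 1, but it is conservative when $r$ shrinks with $n$.

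## 6 Conclusion

The guarantee for STAGE follows from a Taylor expansion, the optimality of its two least-squares fits, and a count of points in intervals. Beyond elementary calculus and linear algebra, the proof uses only the Dvoretzky–Kiefer–Wolfowitz inequality and the Perron–Frobenius theorem.

## A Detailed Proof of Theorem 1

**Preliminary results.** We quote two standard facts.

- *Dvoretzky–Kiefer–Wolfowitz* (Massart, 1990). The empirical distribution function $F_n$ of $n$ i.i.d. draws from $F$ satisfies $\mathbb P(\sup_t|F_n(t)-F(t)|>u)\le2e^{-2nu^2}$ for all $u>0$.
- *Perron–Frobenius.* If a symmetric matrix has nonnegative entries and its positive entries form a connected graph, then its leading eigenspace is spanned by a strictly positive vector.

Take $u=2/\sqrt n$. With probability at least $1-2e^{-8}>0.99$,

$$\Big|\frac1n\#\{j:\theta_j\in I\}-\int_If\,\Big|\le\frac4{\sqrt n}\qquad\text{for every interval }I. \tag{6}$$

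Fix a sample satisfying (6) and Assumption 2. Everything that follows is deterministic. Write $v_i=\gamma'(\theta_i)$.

**Lemma 1** (Neighborhoods are nearly straight). *If $i\sim j$, then $|\theta_j-\theta_i|\le5h$ and*

$$x_j-x_i=(\theta_j-\theta_i)\,v_i+e_{ij},\qquad\|e_{ij}\|\le\eta.$$

*Proof.* Let $t=\theta_j-\theta_i$. Since $\|\gamma(\theta_j)-\gamma(\theta_i)\|\le h$, Assumption 4 gives $\kappa|t|\le\pi/2$. By Taylor's formula,

$$\|\gamma(\theta_j)-\gamma(\theta_i)-tv_i\|\le\kappa t^2/2\le\pi|t|/4.$$

Hence $h\ge(1-\pi/4)|t|\ge|t|/5$, and $\|e_{ij}\|\le2\rho+\kappa(5h)^2/2\le\eta$. $\square$

Let $V_i$ be the empirical variance of the parameters $\theta_j$ with $j\sim i$.

**Lemma 2** (Best-fitting line). *For every choice of the leading unit eigenvector $\widehat v_i$,*

$$\big(1-\langle\widehat v_i,v_i\rangle^2\big)\,V_i\le4\eta^2.$$

*Proof.* For a family of vectors $z=(z_j)_{j\sim i}$ with mean $\bar z$, put $\operatorname{sd}(z)=(d_i^{-1}\sum_{j\sim i}\|z_j-\bar z\|^2)^{1/2}$. This seminorm vanishes on constant families and is at most $\max_j\|z_j\|$.

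For a unit vector $w$, let $P_w=I-ww^{\mathsf T}$. If $\widehat\Sigma_i$ is the local covariance matrix, then $\operatorname{sd}(P_wx)^2=\operatorname{tr}\widehat\Sigma_i-w^{\mathsf T}\widehat\Sigma_iw$, which is smallest at $w=\widehat v_i$. Using Lemma 1 in the first and last steps,

$$\|P_{\widehat v_i}v_i\|\sqrt{V_i}\ \le\ \operatorname{sd}(P_{\widehat v_i}x)+\eta\ \le\ \operatorname{sd}(P_{v_i}x)+\eta\ \le\ 2\eta.$$

Squaring gives the claim. $\square$

**Lemma 3** (From scores to ranks). *For every $z\in\mathbb R^n$,*

$$1-\tau(\theta+z,\theta)\le32\Big(\frac{f_{\max}}n\sum_i|z_i|+n^{-1/2}\Big).$$

*Proof.* Let $N$ be the number of discordant or tied pairs. Each such pair satisfies $|\theta_i-\theta_j|\le2\max(|z_i|,|z_j|)$. Charge it to an index attaining the maximum. By (6), index $i$ is charged at most $n(4f_{\max}|z_i|+4/\sqrt n)$ times. Sum over $i$ and use $1-\tau\le2N/\binom n2\le8N/n^2$. $\square$

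**Main argument.** Assume $r\le2\ell$. The degenerate case $r>2\ell$ is treated at the end. Since $f_{\min}\ell\le1$, we have $f_{\min}r\le2$. Also $r\wedge\ell\ge r/2$. Condition (3) therefore gives

$$\eta\le\frac r{200},\qquad\frac4{\sqrt n}\le\frac{f_{\min}r}{40}. \tag{7}$$

In particular, $2\rho\le r/2$, $\ 5h\le6r$, and $5\kappa h\le\eta/r\le1/200$.

*Step 1: Neighborhoods are spread out.* If $|\theta_i-\theta_j|\le r/2$, then $\|x_i-x_j\|\le r/2+2\rho\le r$, so $i\sim j$. By (6) and (7), every subinterval of $[0,\ell]$ of length $r/8$ contains at least $nf_{\min}r/10>0$ parameters. Consecutive parameters are thus at most $r/8$ apart, and the graph is connected.

Given $i$, choose a subinterval of $[0,\ell]$ of length $r/2$ that contains $\theta_i$. All parameters in it belong to neighbors of $i$. Its first and last quarters are $r/4$ apart, so one of them is at distance at least $r/8$ from the mean of $(\theta_j)_{j\sim i}$. As $d_i\le n$,

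$$V_i\ge\frac{f_{\min}r}{10}\Big(\frac r8\Big)^2=\frac{f_{\min}r^3}{640}.$$

*Step 2: The signs are correct.* Choose $s_i\in\{\pm1\}$ so that $c_i:=\langle s_i\widehat v_i,v_i\rangle\ge0$. By Lemma 2, Step 1 and (3),

$$0\le1-c_i\le1-c_i^2\le\beta:=\frac{2560\,\eta^2}{f_{\min}r^3}<\frac1{32}. \tag{8}$$

Hence $\|s_i\widehat v_i-v_i\|=\sqrt{2(1-c_i)}<1/4$. For $i\sim j$, Lemma 1 gives $\|v_i-v_j\|\le5\kappa h\le1/200$. The unit vectors $s_i\widehat v_i$ and $s_j\widehat v_j$ are therefore less than $1$ apart, so their inner product is positive.

With $S=\operatorname{diag}(s_i)$, the matrix $S\widehat QS$ is thus positive where $i\sim j$ and zero elsewhere. By Perron–Frobenius, all entries of its leading eigenvector $S\widehat u$ have the same strict sign. This means $\widehat s=\pm s$. Negating $\widehat s$ negates $\widehat y$ and preserves $|\tau|$, so we may assume $\widehat s=s$.

*Step 3: The increments are accurate.* For $i\sim j$, Lemma 1 and (8) give

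$$\big|\langle s_i\widehat v_i,x_j-x_i\rangle-(\theta_j-\theta_i)\big|\le(1-c_i)|\theta_j-\theta_i|+\eta\le6r\beta+\eta=:\Delta.$$

Exchanging $i$ and $j$ gives the same bound with $s_j\widehat v_j$ in place of $s_i\widehat v_i$. Averaging the two, $|\widehat W_{ij}-(\theta_j-\theta_i)|\le\Delta$.

*Step 4: The ordering is accurate.* Let $\nabla y=(y_j-y_i)_{i\sim j}$, a vector indexed by the $n\bar d$ ordered pairs of neighbors. Then $\|\nabla y\|^2=2y^{\mathsf T}Ly$. By (1), $\nabla\widehat y$ is the orthogonal projection of $\widehat W$ onto the range of $\nabla$.

Put $z=\widehat y-(\theta-\bar\theta\mathbf 1)$, where $\bar\theta$ is the mean of the $\theta_i$. Then $z\perp\mathbf 1$, and $\nabla z$ is the projection of $\widehat W-\nabla\theta$ onto the same range. Consequently,

$$2\lambda_2\|z\|^2\le\|\nabla z\|^2\le\|\widehat W-\nabla\theta\|^2\le n\bar d\,\Delta^2.$$

By Cauchy–Schwarz, $\frac1n\sum_i|z_i|\le\Delta\sqrt{\bar d/\lambda_2}$. Since $\tau(\widehat y,\theta)=\tau(\theta+z,\theta)$ and $\Delta\lesssim\eta+\eta^2/(f_{\min}r^2)$, Lemma 3 gives (4).

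**The degenerate case $r>2\ell$.** Here the algorithm reduces to global PCA. We may assume $f_{\max}\eta\le1/32$ and $n\ge256$, since otherwise (4) is trivial by (2). As $f_{\max}\ge1/\ell$, we get $2\rho\le\eta\le\ell$. All distances $\|x_i-x_j\|$ are then at most $2\ell$, and the graph is complete.

By (6), at least a quarter of the parameters lie farther than $1/(4f_{\max})$ from $\bar\theta$. Hence $V_1\ge1/(64f_{\max}^2)$. By Lemma 2, every leading unit eigenvector $w$ of the common covariance matrix satisfies $\langle w,v_1\rangle^2\ge3/4$. The leading eigenspace thus contains no nonzero vector orthogonal to $v_1$, so it is a line.

It follows that $\widehat v_i=s_iw$ for some signs $s_i$. Then $\widehat Q=ss^{\mathsf T}$ and $\widehat s=\pm s$, so (1) is solved exactly by $\widehat y_j=\pm\langle w,x_j-\bar x\rangle$, with $\bar x$ the sample mean. By Lemma 1, $\widehat y_j$ is a fixed nonconstant affine function of $\theta_j+z_j$, where

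$$z_j=\frac{\langle w,e_{1j}\rangle}{\langle w,v_1\rangle},\qquad|z_j|\le2\eta.$$

Lemma 3 gives $1-|\tau(\widehat y,\theta)|\le32(2f_{\max}\eta+n^{-1/2})$, which implies (4) by (2). $\square$
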